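# Growth vs. Support: A Short Proof of the Drive–Decay Rank Budget for Joint-Embedding Predictive Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear Joint-Embedding Predictive Architecture (JEPA), a mode can escape collapse exactly when its drive exceeds its decay, and the escaping modes bound the rank of the encoder. This is the main theoretical result of De Melo Costa et al. (2026). We prove it in three short steps. One scalar formula bounds every mode. Erasing the entries that cannot grow leaves a matrix of low rank. One application of the weighted AM–GM inequality then bounds the effective rank. The argument recovers the original constants and rates, with no inversion of eigenvector matrices, no split into real and complex eigenvalues, and no entropy decomposition. It also covers the critical and defective modes that the original finite-time bounds exclude.

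## 1 Introduction

JEPAs learn from unlabelled data by predicting the embedding of one view of an input from another (Assran et al., 2023). A constant encoder solves this task perfectly, so a theory of their training has to explain when the encoder moves away from collapse and how many directions it keeps.

De Melo Costa et al. (2026) answer both questions for a linear model whose target encoder is an exponential moving average (EMA). Each mode has a drive-to-decay ratio $\mu$, and the unstable modes are those with $\mu>1$. Their Corollary 3.3 turns this criterion into a *rank budget*, which bounds the rank of the growing component, the number of non-negligible singular values and the effective rank. Its proof estimates the whole stable component of the flow, with separate lemmas for sinks and saddles, and then decomposes the entropy of the spectrum.

How much of this analysis does the budget need? We show that one growth exponent per mode is enough, together with the positions of the positive exponents in the weight matrix. Our contributions are:

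- **A short proof at full strength.** We prove the escape criterion and all three rank bounds with the original constants (Theorem 3.2 and Appendix A).
- **Fewer hypotheses.** The same argument allows modes with $\mu=1$ and modes with a repeated eigenvalue.
- **A smaller budget.** The proof accepts any set of rows and columns covering the unstable modes. This can lower the budget from the full dimension to $2$.

## 2 Related Work

**Training dynamics of non-contrastive learning.** Tian et al. (2021) analyse the predictor, stop-gradient and EMA in linear networks. Ponce et al. (2025) describe the equilibria of the linear dynamics, and Arbel et al. (2026) classify stable equilibria under an optimal regularised linear predictor. The closest work is De Melo Costa et al. (2026), which contains the only proof of the rank budget that we know. We take from it the model, the reduction to planar modes, the constants, and the plan of comparing the tail singular values with one growing entry. None of its lemmas is assumed.

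**Classical tools.** The solution formula in Step 1 is the $2\times2$ case of the method of Putzer (1966). Step 2 uses the elementary bound on rank by covering rows and columns (see König, 1931; Edmonds, 1967) and the low-rank approximation inequality (Eckart and Young, 1936; Mirsky, 1960). Step 3 is a version of Fano's inequality for lists (see Raginsky and Sason, Appendix 3.E), obtained by the standard device of comparing a distribution with two-level weights. Each is proved where it is used. Our contribution is their combination.

## 3 Growth vs. Support: Analysis of the Linear JEPA Flow

### 3.1 Linear Model

Let $W,W_a\in\mathbb R^{d\times N}$ be the context and target encoders. Fix a predictor $W_p$ and a mean target mask $\bar M_2$, and put $P=W_p^\top W_p$ and $Q=W_p^\top\bar M_2$. With context covariance $\Sigma_{11}$, cross-covariance $\Sigma_{X1}$ and EMA speed $\beta>0$, the flow is

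$$
\dot W=-PW\Sigma_{11}+QW_a\Sigma_{X1},\qquad \dot W_a=\beta(W-W_a). \tag{1}
$$

We work under the hypothesis of the original result.

**Assumption 3.1 (Exact spectral decoupling).** There are orthonormal bases $(u_k)$ of $\mathbb R^N$ and $(v_\ell)$ of $\mathbb R^d$, and real numbers $a_k,c_k,p_\ell,q_\ell$ with every $a_kp_\ell>0$, such that

$$
\Sigma_{11}u_k=a_ku_k,\quad \Sigma_{X1}u_k=c_ku_k,\quad Pv_\ell=p_\ell v_\ell,\quad Qv_\ell=q_\ell v_\ell .
$$

A *mode* is a pair $i=(k,\ell)$. It has decay $\sigma_i=a_kp_\ell$, drive $\gamma_i=c_kq_\ell$ and ratio $\mu_i=\gamma_i/\sigma_i$. Put $w_i=v_\ell^\top Wu_k$ and $y_i=v_\ell^\top W_au_k$. The four matrices above are symmetric, so multiplying (1) by $v_\ell^\top$ and $u_k$ gives

$$
\frac{d}{dt}\binom{w_i}{y_i}=J_i\binom{w_i}{y_i},\qquad
J_i=\begin{pmatrix}-\sigma_i&\gamma_i\\ \beta&-\beta\end{pmatrix}.
$$

Orthogonal changes of basis preserve singular values. We therefore regard $W$ as the matrix with entry $w_i$ in row $\ell$ and column $k$. We write $z_i=(w_i(0),y_i(0))^\top$ and

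$$
Z_0^2=\sum_i\|z_i\|^2=\|W(0)\|_F^2+\|W_a(0)\|_F^2 .
$$

### 3.2 Stability of a Mode

The matrix $J_i$ has trace $-(\beta+\sigma_i)$ and determinant $\beta\sigma_i(1-\mu_i)$. Its eigenvalues are therefore $\lambda_i$ and $\lambda_i-\kappa_i$, where

$$
\kappa_i=\sqrt{(\beta+\sigma_i)^2+4\beta\sigma_i(\mu_i-1)},\qquad \lambda_i=\tfrac12(\kappa_i-\beta-\sigma_i),
$$

and $\kappa_i$ is non-negative or purely imaginary. Comparing $\operatorname{Re}\kappa_i$ with $\beta+\sigma_i>0$ shows that

$$
\operatorname{sign}(\operatorname{Re}\lambda_i)=\operatorname{sign}(\mu_i-1),\qquad \operatorname{Re}(\lambda_i-\kappa_i)<0. \tag{2}
$$

A mode is *critical* if $\mu_i=1$ and *defective* if $\kappa_i=0$. Let $\mathcal U=\{i:\mu_i>1\}$, and for $i\in\mathcal U$ define the amplitude

$$
\alpha_i=\frac{(\beta+\lambda_i)\,w_i(0)+\gamma_i\,y_i(0)}{\kappa_i}.
$$

Let $\eta$ be the least value of $-\operatorname{Re}\zeta$ over all eigenvalues $\zeta$ of the $J_i$ with $\operatorname{Re}\zeta\le0$. With $b_i=\|J_i+\tfrac12(\beta+\sigma_i)I\|_2$, set

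$$
K(t)=\max_iK_i(t),\qquad
K_i(t)=\begin{cases}1+2b_i/|\kappa_i|,&\kappa_i\ne0,\\ 1+t\,b_i,&\kappa_i=0.\end{cases}
$$

If no mode is critical, $\eta>0$ is the slowest stable rate. If no mode is defective, $K(t)$ is a constant $\bar K$. These are exactly the $\eta$ and $\bar K$ of De Melo Costa et al. (2026).

### 3.3 Rank Budget

Let $m=\min(d,N)$. Write $s_1\ge s_2\ge\cdots$ for the singular values of a matrix, padded with zeros. Its effective rank (Roy and Vetterli, 2007) is

$$
\operatorname{ERank}=\exp\Big(-\sum_j\rho_j\log\rho_j\Big),\qquad \rho_j=\frac{s_j}{s_1+s_2+\cdots},
$$

with value $0$ for the zero matrix. The *growing component* $W_+(t)$ is the context-encoder part of the spectral projection of the solution onto the unstable subspace.

Call $r$ a *budget* if $\mathcal U$ is contained in a union of $r$ lines, where a line is a row or a column. Let $\pi_\ell\mathcal U$ and $\pi_k\mathcal U$ be the sets of rows and of columns that meet $\mathcal U$. Either set covers $\mathcal U$, so the original count

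$$
r_{\mathrm{tight}}=\min\big(|\pi_\ell\mathcal U|,\ |\pi_k\mathcal U|,\ d,\ N\big)
$$

is a budget.

**Theorem 3.2 (Escape criterion and rank budget).** *Under Assumption 3.1, the following hold for every budget $r$ and all $t\ge0$.*

**(i) Escape.** *Mode $i$ is unbounded if and only if $i\in\mathcal U$ and $z_i$ has a non-zero unstable component. For $i\in\mathcal U$ this means $\alpha_i\neq0$, and then $w_i(t)\sim\alpha_ie^{\lambda_it}$. Every bounded mode that is not critical tends to zero.*

**(ii) Growing component.** $\operatorname{rank}W_+(t)\le r$.

**(iii) Singular values.** *We have $s_{r+1}(W(t))\le K(t)Z_0e^{-\eta t}$. In particular, if no mode is critical or defective, at most $r$ singular values exceed $\varepsilon>0$ once $t\ge\eta^{-1}\log(\bar KZ_0/\varepsilon)$.*

**(iv) Effective rank.** *If $r\ge m$, then $\operatorname{ERank}W(t)\le r$. Suppose that $r<m$ and that some mode $*\in\mathcal U$ has $\alpha_*\ne0$. With $\log_+=\max(0,\log)$, put*

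$$
\theta(t)=\frac{2(m-r)K(t)Z_0}{|\alpha_*|}\,e^{-(\lambda_*+\eta)t},\qquad
\varphi(\theta)=\theta\Big(1+\log\frac1\theta+\log_+\frac{m-r}{r}\Big).
$$

*Whenever $\theta(t)\le1$,*

$$
\operatorname{ERank}W(t)\le r\,e^{\varphi(\theta(t))}=:r+\delta(t).
$$

*If no mode is defective, this applies for all $t\ge(\lambda_*+\eta)^{-1}\log_+\theta(0)$, and $\delta(t)=O\big((1+t)e^{-(\lambda_*+\eta)t}\big)$. Otherwise it applies for all large $t$, with one more factor $1+t$ in the error.*

Taking $r=r_{\mathrm{tight}}$ gives Corollary 3.3 of De Melo Costa et al. (2026). The effective-rank bound is the explicit one of their Theorem C.3, which is stated for $\theta(t)\le\frac12$. The proof is in Appendix A.

> **The idea.** Every entry of $W(t)$ equals $e^{\lambda_it}$ times a factor of size at most $K(t)\|z_i\|$. The entries outside $\mathcal U$ are therefore controlled. The entries inside $\mathcal U$ lie on $r$ lines, so they contribute rank at most $r$ whatever their values are.

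## 4 Discussion

The table compares the two proofs after their common reduction to planar modes. Its numbered references are to De Melo Costa et al. (2026).

| Task | Original proof | This proof |
|---|---|---|
| Bound a mode | A semigroup bound with real and complex cases (Lemma C.6), and an eigenvector expansion with coefficient bounds for saddles (Lemma C.7) | One scalar formula for all modes |
| Bound $s_{r+1}$ | Estimate the stable part of every sink and saddle, then perturb $W_+$ (Theorem C.2) | Erase the entries outside $\mathcal U$, with no estimate on saddles |
| Bound the entropy | Chain rule, two maximum-entropy bounds, a binary-entropy estimate and monotonicity of $\varphi$ (Theorem C.3) | One weighted AM–GM inequality |
| Critical and defective modes | Excluded from the finite-time bounds | Covered by the same steps |

The main change is the low-rank approximant. Comparing $W$ with $W_+$ requires separating the two exponentials of every saddle and bounding the decaying one. We compare $W$ with its own restriction to $\mathcal U$, so a saddle estimate is needed for only one entry, to bound $s_1$ from below.

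**Limitations.** Like the original result, Theorem 3.2 concerns a linear encoder with a fixed predictor and exact decoupling. We do not revisit the separate results of De Melo Costa et al. (2026) on joint predictor training and nonsymmetric drives, or their experiments. The budget is an upper bound on the effective rank and need not be its limit.

## 5 Conclusion

The drive–decay rank budget follows from the sign of one exponent per mode and from the pattern those signs form. This view gives a short proof with the original constants, removes the non-degeneracy conditions, and replaces the original count by a covering number.

## Appendix A. Full Proof of the Rank Budget (Theorem 3.2)

### Step 1 – One formula for every mode

Fix a mode and drop its index. Let $\nu=\frac12(\beta-\sigma)w(0)+\gamma y(0)$. This is the first coordinate of $(J+\frac12(\beta+\sigma)I)z$, so $|\nu|\le b\|z\|$.

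The function $f(t)=e^{-\lambda t}w(t)$ is the first coordinate of $e^{t(J-\lambda I)}z$. Cayley–Hamilton gives $(J-\lambda I)^2=-\kappa(J-\lambda I)$, so $\ddot f=-\kappa\dot f$. Integrating from $f(0)=w(0)$ and $\dot f(0)=\nu-\frac\kappa2w(0)$ yields

$$
f(t)=\frac{1+e^{-\kappa t}}2\,w(0)+\nu\int_0^te^{-\kappa s}\,ds. \tag{3}
$$

Since $|e^{-\kappa s}|\le1$, the integral has modulus at most $t$, and at most $2/|\kappa|$ if $\kappa\ne0$. Hence every mode satisfies

$$
|w_i(t)|\le K(t)\,\|z_i\|\,e^{t\operatorname{Re}\lambda_i}. \tag{4}
$$

On $\mathcal U$ we have $\kappa>0$ and $\alpha=\frac12w(0)+\nu/\kappa$, so (3) reads $f(t)=\alpha+\big(\frac12w(0)-\nu/\kappa\big)e^{-\kappa t}$. As $\lambda-\kappa\le-\eta$,

$$
|w_i(t)-\alpha_ie^{\lambda_it}|\le K(t)\,\|z_i\|\,e^{-\eta t}\qquad(i\in\mathcal U). \tag{5}
$$

Thus the unstable component of $z$ has first coordinate $\alpha$. By the second row of $J$, its other coordinate is $\beta\alpha/(\beta+\lambda)$, so the component vanishes exactly when $\alpha=0$. Together with the eigenvalue signs (2), this proves (i).

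### Step 2 – Erasing the entries that cannot grow

A matrix supported on $\mathcal U$ is a sum of $r$ matrices, each supported on one line, so it has rank at most $r$. By (2), $W_+(t)$ is such a matrix. This proves (ii).

Let $B$ be $W(t)$ with its entries outside $\mathcal U$ set to zero, so that $\operatorname{rank}B\le r$ as well. Parts (iii) and (iv) are trivial for $r\ge m$, so assume $r<m$. The span of the first $r+1$ right singular vectors of $W(t)$ contains a unit vector $\xi$ with $B\xi=0$. By (2), $\operatorname{Re}\lambda_i\le-\eta$ for $i\notin\mathcal U$. Therefore (4) gives

$$
s_{r+1}(W(t))\le\|W(t)\xi\|=\|(W(t)-B)\xi\|\le\Big(\sum_{i\notin\mathcal U}w_i(t)^2\Big)^{1/2}\le K(t)Z_0e^{-\eta t}.
$$

This proves (iii).

### Step 3 – The effective rank by AM–GM

Here $1\le r<m$, since $\mathcal U\neq\emptyset$. Let $\theta=\theta(t)\in(0,1]$. By the definition of $\theta$,

$$
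(m-r)\,K(t)Z_0e^{-\eta t}=\theta\cdot\tfrac12|\alpha_*|e^{\lambda_*t}.
$$

So (5) gives $s_1\ge|w_*(t)|\ge\frac12|\alpha_*|e^{\lambda_*t}$, and (iii) then bounds the tail mass:

$$
\tau:=\sum_{j>r}\rho_j\le\frac{(m-r)\,s_{r+1}}{s_1}\le\theta. \tag{6}
$$

Put $x=\theta\min\big(1,\frac r{m-r}\big)\in(0,1]$. Let $g_j=1$ for $j\le r$ and $g_j=x$ for $r<j\le m$. The AM–GM inequality with weights $\rho_j$ gives

$$
x^\theta\operatorname{ERank}W(t)\le x^\tau\operatorname{ERank}W(t)
=\prod_{\rho_j>0}\Big(\frac{g_j}{\rho_j}\Big)^{\rho_j}
\le\sum_{j=1}^m g_j\le r(1+\theta)\le re^\theta. \tag{7}
$$

Since $e^\theta x^{-\theta}=e^{\varphi(\theta)}$, this is the bound in (iv). The starting time and the rate of $\delta$ follow from the formula for $\theta(t)$, because $K(t)$ is constant without defective modes and $1\le K(t)=O(1+t)$ in general. $\qquad\blacksquare$

## Appendix B. Further Consequences

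Nothing in this appendix is needed for Theorem 3.2.

### B.1 Transfer to the embeddings

Let $X\in\mathbb R^{N\times n}$ have rank $N$, and put $\chi=s_1(X)/s_N(X)$. The embeddings $WX$ have rank at most $m$, and

$$
s_{r+1}(WX)\le s_1(X)\,s_{r+1}(W),\qquad s_1(WX)\ge s_N(X)\,s_1(W).
$$

In the setting of (iv), suppose that $\chi\theta(t)\le1$. Then (6) holds for $W(t)X$ with $\chi\theta$ in place of $\theta$. Inequality (7) uses nothing else about the matrix, so

$$
\operatorname{ERank}(W(t)X)\le r\,e^{\varphi(\chi\theta(t))}.
$$

### B.2 Supplementary forms of the original result

Appendix C of De Melo Costa et al. (2026) accompanies the corollary with the following statements, which are also immediate.

- **The remainder.** Square and sum (4) outside $\mathcal U$ and (5) on $\mathcal U$. This gives $\|W(t)-W_+(t)\|_F\le K(t)Z_0e^{-\eta t}$.
- **The additive error.** If $\varphi(\theta(t))\le1$, convexity of the exponential gives $\delta(t)\le(e-1)\,r\,\varphi(\theta(t))$.
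- **Attainment.** Suppose that no row contains two modes of $\mathcal U$ and that all $\alpha_i\ne0$. The $|\pi_k\mathcal U|$ non-zero columns of $W_+(t)$ have disjoint supports and are independent. With (ii), this gives $\operatorname{rank}W_+(t)=r_{\mathrm{tight}}$. The same holds with rows and columns exchanged.
- **The absolute-value count.** The set $\{i:|\mu_i|>1\}$ contains $\mathcal U$, so the count formed from it is also a budget.

### B.3 A budget of two in every dimension

Take $d=N=n\ge3$ and data covariance $\Sigma=\frac12(I+\mathbf 1\mathbf 1^\top)$. Keep each input feature independently with probability $\frac12$, so that $\Sigma_{X1}=\frac12\Sigma$ and $\Sigma_{11}=\frac14(I+\Sigma)$. For $0<p_{\mathrm{tgt}}\le1$, let $\bar M_2=p_{\mathrm{tgt}}I$ and $W_p=p_{\mathrm{tgt}}\operatorname{diag}(\frac12,1,\dots,1)$. Assumption 3.1 holds, with

$$
\Big(\frac{c_k}{a_k}\Big)_k=\Big(\frac{2(n+1)}{n+3},\ \frac23,\dots,\frac23\Big),\qquad
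\Big(\frac{q_\ell}{p_\ell}\Big)_\ell=(2,1,\dots,1).
$$

The product $\mu_{(k,\ell)}$ of these ratios exceeds $1$ exactly when $k=1$ or $\ell=1$. Every row and every column meets $\mathcal U$, so $r_{\mathrm{tight}}=n$ and the original bounds give no restriction. The first row and the first column cover $\mathcal U$, so Theorem 3.2 applies with $r=2$.
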